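# HOW MANY CUTS STAY ACTIVE IN THE BUNDLE TECHNIQUE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the bundle procedure that computes, for a fixed center and prox-parameter $\mu$, the proximal point of a maximum of $m+1$ convex functions with $L$-Lipschitz gradients. We ask how many cuts can be simultaneously active in its quadratic subproblem. Let $\kappa=L/\mu$. If inactive cuts are discarded at every iteration, this number never exceeds $m+1+16\kappa$. If all cuts are kept, it is $O((m+1)\kappa\log\kappa)$ for $\kappa\ge2$. These bounds do not depend on the dimension or on the iteration, and they need neither transversality nor nondegeneracy. Both orders are attained in sufficiently high dimension, the first for $\kappa\ge8$ and the second for $\kappa\ge40$ and $m\ge1$. For the rule that discards inactive cuts, we also give a bound in terms of the eigenvalues of a common curvature bound, and a bound nearly linear in $q$ for exact penalty functions with $q$ smooth convex constraints, which have $2^q$ pieces.

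**Key words.** nonsmooth convex optimization, bundle method, proximal point, active cuts, subgradient selection, $\mathcal{VU}$-decomposition.

**AMS subject classifications.** 90C25, 65K05, 49J52.

## 1 Introduction

Given $x\in\Re^n$ and $\mu>0$, we are concerned with computing the proximal point

$$p=\arg\min_{y\in\Re^n}\Big\{f(y)+\frac\mu2\|y-x\|^2\Big\},\tag{1.1}$$

where $f$ is the maximum of $m+1$ smooth convex functions and is known through a black box. The bundle technique replaces $f$ by a maximum of linearizations, or cuts, solves the resulting quadratic program (QP), and adds the cut at the solution. The cuts active at that solution determine how much must be stored if aggregation is to be avoided. They are also the data from which $\mathcal{VU}$-algorithms estimate the subspace $\mathcal V$ of nonsmoothness [9].

Daniilidis, Sagastizábal and Solodov [3] proved that, under regularity conditions, the active cuts asymptotically determine $\mathcal V$ at $p$. The number of these cuts enters their work twice. Their theorem assumes, as hypothesis $(\mathcal H)$, that the number of positive QP multipliers stays bounded. Their main experiments, in which $\mu$ exceeds the curvature of the pieces, end with just one such cut per active piece, in dimensions up to 100. This raises the question of what governs the number of active cuts. A curved piece has infinitely many linearizations, and the QP is not told which cuts come from the same piece.

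The available answers are dimensional. By Carathéodory's theorem, $n+1$ positive multipliers suffice, which is the basis of subgradient selection [6]. Affine independence gives the bound $n+1$ in Wolfe's method [13] and in the limited-memory Kelley method [15]. For Frank–Wolfe methods, pivoting keeps the active set within the dimension of the feasible set plus one and, under further assumptions, eventually within that of the optimal face plus one [12]. Other methods prescribe their memory. Those of [7, 5] are designed to carry one point per piece, and the linearly convergent methods of [14, 8] truncate or aggregate a bundle of fixed size. Iteration bounds also limit the number of cuts, but they grow with the required accuracy. We know of no earlier bound for this class that is independent of both dimension and accuracy.

We determine the worst-case order for the two bundle management rules used in [3]. Let the gradients of the pieces be $L$-Lipschitz, and put $\kappa=L/\mu$.

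- If inactive cuts are discarded, at most $m+1+16\kappa$ cuts are active (Theorem 3.2). For $\kappa\ge8$, the number $m+1+\lfloor\kappa/8\rfloor$ occurs (Theorem 4.2).
- If all cuts are kept and $\kappa\ge1/2$, at most $(m+1)\big(2+(1+\kappa)\ln(8\kappa^2)\big)$ are active (Theorem 3.4). For $\kappa\ge40$ and $m\ge1$, a number of order $m\kappa\ln\kappa$ occurs (Theorem 4.3).

Thus the effects of nonsmoothness and curvature add under the first rule and multiply under the second. For the first rule we also obtain a spectral refinement, and a bound for certain functions with exponentially many pieces. All results concern a fixed prox-center and exactly solved subproblems. The examples have dimension growing with $m$ and $\kappa$, as they must.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and a prime denotes a gradient. We write $|I|$ for the cardinality of $I$, $[t]_+=\max\{t,0\}$, and $\mathbf 1$ for a vector of ones.

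## 2 Analytic description of the bundle procedure

### 2.1 Structure functions and their curvature

Let

$$f=\max\{f_0,\dots,f_m\},\tag{2.1}$$

where the *structure functions*, or pieces, $f_j:\Re^n\to\Re$ are convex and differentiable. We assume that for some symmetric positive definite matrix $A$ and all $j,y,z$,

$$f_j(y)-f_j(z)-\langle f_j'(z),y-z\rangle\le\tfrac12\langle A(y-z),y-z\rangle.\tag{2.2}$$

The eigenvalues of $A$ are $L=\lambda_1\ge\dots\ge\lambda_n$, and $\kappa=L/\mu$. When $A$ is $L$ times the identity, (2.2) says that the gradients are $L$-Lipschitz.

Put $\|g\|_*^2=\langle A^{-1}g,g\rangle\ge\|g\|^2/L$. A standard consequence of (2.2) is

$$\tfrac12\|f_j'(y)-f_j'(z)\|_*^2\le f_j(y)-f_j(z)-\langle f_j'(z),y-z\rangle;\tag{2.3}$$

see [10, Thm. 2.1.5]. Indeed, if $h(y)$ denotes the right-hand side, then $0\le h(y-A^{-1}h'(y))\le h(y)-\frac12\|h'(y)\|_*^2$.

### 2.2 Two rules for managing the bundle

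At a point $x^i$, the black box picks any $j_i$ with $f_{j_i}(x^i)=f(x^i)$ and returns the cut

$$\ell_i(y)=f(x^i)+\langle\gamma^i,y-x^i\rangle,\qquad\gamma^i=f_{j_i}'(x^i).$$

The index $j_i$ is used only in the analysis. Starting from $x^0=x$ and $B_1=\{0\}$, iteration $k\ge1$ computes

$$x^k=\arg\min_y\Big\{\psi_k(y)+\frac\mu2\|y-x\|^2\Big\},\qquad\psi_k=\max_{i\in B_k}\ell_i.\tag{2.4}$$

Let $\theta_k$ be the optimal value in (2.4), and set

$$\varepsilon_k=f(x^k)-\psi_k(x^k),\qquad I_k=\{i\in B_k:\ell_i(x^k)=\psi_k(x^k)\}.$$

The QP solver returns multipliers $t_i^k\ge0$, $i\in I_k$, which sum to one and satisfy $\sum_it_i^k\gamma^i=\mu(x-x^k)$. Their support is $\tilde I_k\subset I_k$.

If $\varepsilon_k=0$, then $x^k=p$ and the procedure stops. Otherwise the bundle is updated by one of two rules, the same throughout the run:

- **(S)** *Selection:* $\tilde I_k\cup\{k\}\subset B_{k+1}\subset I_k\cup\{k\}$.
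- **(F)** *Full memory:* $B_{k+1}=\{0,\dots,k\}$.

The analysis in [3] is written for (F), and the experiments there use (S). Our upper bounds concern the larger set $I_k$, and our lower bounds the smaller set $\tilde I_k$. Whenever iteration $k$ is reached, we have $\varepsilon_i>0$ for $1\le i<k$.

**Lemma 2.1. (Progress of the procedure)** *Under either rule, for all iterations $i,k\ge1$,*

$$\theta_k-\theta_i+\frac\mu2\|x^k-x^i\|^2\le\varepsilon_i.\tag{2.5}$$

*If $k=i+1$, or if (F) is used and $k>i$, then also*

$$\frac\mu2\|x^k-x^i\|^2\le\theta_k-\theta_i\qquad\text{and}\qquad\mu\|x^k-x^i\|^2\le\varepsilon_i.\tag{2.6}$$

*In particular, $\{\theta_k\}$ is nondecreasing.*

*Proof.* The aggregate cut $\bar\ell_k=\sum_it_i^k\ell_i\le f$ satisfies

$$\bar\ell_k(y)+\frac\mu2\|y-x\|^2=\theta_k+\frac\mu2\|y-x^k\|^2\quad\text{for all }y.\tag{2.7}$$

Taking $y=x^i$ gives (2.5). In the cases listed for (2.6) we have $\tilde I_i\subset B_k$, so $\bar\ell_i\le\psi_k$. Then (2.7), written for $i$ at $y=x^k$, gives the first inequality in (2.6). The second follows from it and (2.5). ■

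## 3 Counting the active cuts

### 3.1 Discarding inactive cuts

Under (S), a cut that is active now has been active ever since it entered the bundle:

$$h\in I_k,\quad h<l\le k\quad\Longrightarrow\quad\ell_h(x^l)=\psi_l(x^l).\tag{3.1}$$

This follows by downward induction on $l$, because $h\in B_{l+1}$ and $h<l$ imply $h\in I_l\subset B_l$. For such $h$ and $l$, (2.3) and $f_{j_h}\le f$ give

$$\tfrac12\|\gamma^h-f_{j_h}'(x^l)\|_*^2\le f_{j_h}(x^l)-\ell_h(x^l)\le\varepsilon_l.\tag{3.2}$$

Two surviving cuts of one piece therefore have two effects. When the younger one is created, their gradients are close, so the next step must be long to bring them to the same level. Afterwards, the difference of their gradients keeps $\varepsilon_l$ from becoming small, whichever piece is sampled at $x^l$. The next result shows that these effects cannot be combined too often. Write $s^i=x^i-x^{i+1}$.

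**Proposition 3.1. (A counting principle)** *Let $1\le i_1<\dots<i_N<k$. Suppose that positive numbers $\Lambda,u_1,\dots,u_N$ satisfy*

$$\varepsilon_{i_a}^2\le2\Lambda u_a\|s^{i_a}\|^2,\qquad u_a\le\varepsilon_{i_a},\qquad u_a\le4\varepsilon_{i_b}\quad(a<b).\tag{3.3}$$

*Then $N\le16\Lambda/\mu$.*

*Proof.* Assume $N\ge1$. Put $c=4\Lambda/\mu$, $\delta_a=\theta_k-\theta_{i_a}$ for $a\le N$, and $\delta_{N+1}=0$. By Lemma 2.1 and (3.3),

$$\delta_a-\delta_{a+1}\ge\frac\mu2\|s^{i_a}\|^2\ge\frac{\varepsilon_{i_a}^2}{c\,u_a},\qquad0<\delta_a\le\varepsilon_{i_a}.\tag{3.4}$$

Let $b=\lceil N/2\rceil$ and $U=\max_{a\le b}u_a$. We estimate $\delta_b$ from both sides.

For $a\le b$, (3.4) gives $\delta_a-\delta_{a+1}\ge\delta_a^2/(cU)$, the usual null-step recursion (cf. [4]). Hence $1/\delta_1\ge1/(cU)$, and $1/\delta_{a+1}-1/\delta_a\ge1/(cU)$ for $a<b$. It follows that $\delta_b\le cU/b$.

For $a\ge b$ we have $\varepsilon_{i_a}\ge u_a$ and $\varepsilon_{i_a}\ge U/4$, so (3.4) gives $\delta_a-\delta_{a+1}\ge U/(4c)$. Summing yields $\delta_b\ge(N+1-b)U/(4c)$.

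Together, these estimates give $N^2/4\le b(N+1-b)\le4c^2$. Thus $N\le4c$. ■

Let $\nu_k=|\{j_i:i\in I_k\}|\le m+1$ be the number of pieces represented among the active cuts.

**Theorem 3.2. (Additive bound under selection)** *Let $f$ satisfy (2.1)–(2.2), and let rule (S) be used. Then, at every iteration $k$ and for every $r\in\{1,\dots,n\}$,*

$$|I_k|\le\nu_k+r-1+\frac{16}\mu(\lambda_1\cdots\lambda_r)^{1/r}.\tag{3.5}$$

*In particular, $|I_k|\le m+1+16\kappa$. If $\kappa<1/2$, then $|I_k|=\nu_k$.*

*Proof.* Call $i\in I_k$ *repeated* if there is $h(i)\in I_k$ with $h(i)<i$ and $j_{h(i)}=j_i$. There are $|I_k|-\nu_k$ repeated indices, and each satisfies $1\le i<k$. For such an index put $d^i=\gamma^i-\gamma^{h(i)}$.

By (3.1), the affine function $\ell_i-\ell_{h(i)}$ equals $\varepsilon_i$ at $x^i$ and vanishes at $x^{i+1},\dots,x^k$. Therefore

$$\langle d^i,s^i\rangle=\varepsilon_i>0,\qquad\langle d^i,s^l\rangle=0\quad(i<l<k).\tag{3.6}$$

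Apply (3.2) to $h(i)$ at $x^i$, and then to both $h(i)$ and $i$ at $x^l$. With the triangle inequality, we obtain

$$\tfrac12\|d^i\|_*^2\le\varepsilon_i,\qquad\tfrac12\|d^i\|_*^2\le4\varepsilon_l\quad(i<l\le k).\tag{3.7}$$

Define

$$L_i=\frac{\varepsilon_i^2}{\|d^i\|_*^2\,\|s^i\|^2},\qquad\Lambda=(\lambda_1\cdots\lambda_r)^{1/r}.$$

We claim that at most $r-1$ repeated indices have $L_i>\Lambda$. Take any $r$ repeated indices in increasing order, and let $Q$ be the matrix whose columns are the corresponding unit vectors $A^{-1/2}d^i/\|d^i\|_*$. By (3.6), $s^i$ is orthogonal to the columns of $A^{1/2}Q$ preceding the one indexed by $i$. The squared distance from that column to their span is thus at least $L_i$. The Gram determinant is the product of these squared distances, so

$$\prod_iL_i\le\det(Q^\top AQ)\le\lambda_1\cdots\lambda_r\det(Q^\top Q)\le\Lambda^r.$$

The second inequality is the Cauchy–Binet formula in an eigenbasis of $A$, and the third is Hadamard's inequality. This proves the claim.

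List the repeated indices with $L_i\le\Lambda$ as $i_1<\dots<i_N$. By (3.7), they satisfy (3.3) with $u_a=\frac12\|d^{i_a}\|_*^2$. Proposition 3.1 now gives (3.5).

Finally, if a repeated index $i$ exists, then (3.6), (3.7) and (2.6) yield

$$\varepsilon_i^2\le\|d^i\|^2\|s^i\|^2\le2L\varepsilon_i\cdot\varepsilon_i/\mu.$$

Hence $\kappa\ge1/2$. ■

The freedom to choose $r$ helps when only a few directions are strongly curved. Suppose that $\lambda_i=Li^{-\alpha}$ with $\alpha>0$, and that $n\ge r:=\lceil\kappa^{1/(1+\alpha)}\rceil$. Since $r!\ge(r/e)^r$, (3.5) gives

$$|I_k|\le m+1+(1+16e^\alpha)\,\kappa^{1/(1+\alpha)}.\tag{3.8}$$

The term $m+1$ can be very large. For example, the exact penalty function $\varphi_0+\sum_{l=1}^q\max\{0,\varphi_l\}$, with smooth convex $\varphi_l$, has $2^q$ pieces. These pieces satisfy many affine relations, which can play the role of repetitions.

**Theorem 3.3. (Exponentially many pieces)** *Let $f$ satisfy (2.1)–(2.2). Suppose that, for fixed functions $\varphi_0,\dots,\varphi_q$, every piece has the form $\varphi_0+\sum_{l=1}^qw_l\varphi_l$ with $w\in\{-1,0,1\}^q$. Under rule (S), at every iteration,*

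$$|I_k|\le2C\ln C,\qquad\text{where }C=(q+1)\max\{4,512\kappa\}.$$

*Proof.* Fix $\chi\ge1$. Call $i\in I_k$ *$\chi$-dependent* if

$$f_{j_i}=\sum_{h\in I_k,\,h<i}\beta_hf_{j_h},\qquad\sum_h\beta_h=1,\qquad\sum_h|\beta_h|\le\chi.$$

For such $i$ put $d^i=\gamma^i-\sum_h\beta_h\gamma^h$. As before, (3.1) gives $\langle d^i,s^i\rangle=\varepsilon_i$. Differentiating the displayed identity at $x^i$ and at $x^l$, and using (3.2), we get

$$\|d^i\|\le\chi\sqrt{2L\varepsilon_i},\qquad\|d^i\|\le(1+\chi)\sqrt{2L\varepsilon_l}\quad(i<l\le k).$$

Thus (3.3) holds with $\Lambda=L\chi^2$ and $u_a=\|d^{i_a}\|^2/(2\Lambda)$. Consequently, at most $16\kappa\chi^2$ indices are $\chi$-dependent.

We next show that many indices are $\chi$-dependent for a moderate $\chi$. The tool is the determinant argument known as the elliptical potential lemma (see, e.g., [1]).

Let $T=|I_k|$; we may assume $T\ge2$. Associate with each $i\in I_k$ the vector $(1,w)$ of its piece, and let $\rho\le q+1$ be the rank of these vectors. Project them onto $\rho$ coordinates, chosen so that the projection is injective on their span. The resulting vectors $z_i\in\{-1,0,1\}^\rho$ satisfy the same linear relations as the original ones.

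Let $K$ consist of the $\rho$ indices $i\in I_k$ for which $z_i$ is outside the span of its predecessors. For $i\in I_k\setminus K$ put

$$\Sigma_i=\sum_{h\in I_k:\ h<i\text{ or }h\in K}z_hz_h^\top,\qquad\tau_i=\langle\Sigma_i^{-1}z_i,z_i\rangle.$$

Over the same range of $h$, the coefficients $\beta_h=\langle\Sigma_i^{-1}z_i,z_h\rangle$ satisfy $z_i=\sum_h\beta_hz_h$ and $\sum_h\beta_h^2=\tau_i$. Those with $h>i$ vanish, because the corresponding $z_h$ are linearly independent modulo the span of the predecessors of $z_i$, and this span contains $z_i$. By the Cauchy–Schwarz inequality, $i$ is $\chi$-dependent whenever $T\tau_i\le\chi^2$.

The identity $\det(\Sigma_i+z_iz_i^\top)=(1+\tau_i)\det\Sigma_i$ telescopes to

$$\prod_{i\in I_k\setminus K}(1+\tau_i)=\frac{\det\sum_{h\in I_k}z_hz_h^\top}{\det\sum_{h\in K}z_hz_h^\top}\le T^\rho.$$

Here the denominator is a positive integer, and the numerator is bounded by Hadamard's inequality.

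Suppose that $T\ge4\rho\ln T$. Then $T-\rho\ge T/2$. At least half of the factors in the product, hence at least $T/4$ of them, satisfy

$$\ln(1+\tau_i)\le\frac{2\rho\ln T}{T-\rho}\le\frac{4\rho\ln T}T\le1.$$

Since $e^t-1\le2t$ on $[0,1]$, these indices have $T\tau_i\le8\rho\ln T$. Taking $\chi^2=8\rho\ln T$ gives $T/4\le128\kappa\rho\ln T$.

Whether or not the supposition holds, we conclude that $T\le C\ln T$. As $t/\ln t$ increases for $t\ge e$ and $2\ln C\le C$, this implies $T\le2C\ln C$. ■

### 3.2 Keeping all cuts

Under (F), an inactive cut may become active again, so (3.1) fails. We use instead the contraction that occurs between two visits to the same piece. This device is due to Zhang and Sra [14], and inequality (3.10) below is essentially its proximal version in [8, Prop. 4.1]. What we add is that simultaneous activity limits the total contraction to a factor $8\kappa^2$.

**Theorem 3.4. (Bound under full memory)** *Let $f$ satisfy (2.1)–(2.2), and let rule (F) be used. At every iteration, each piece has at most one active cut if $\kappa<1/2$, and at most*

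$$2+(1+\kappa)\ln(8\kappa^2)$$

*active cuts if $\kappa\ge1/2$.*

*Proof.* Let $i_0<i_1<\dots<i_N$ be the indices in $I_k$ that come from the piece $f_j$, and suppose $N\ge1$. Put $\delta_a=\theta_k-\theta_{i_a}$ for $a\ge1$, and

$$d=\gamma^{i_1}-\gamma^{i_0},\qquad E=f_j(x^{i_1})-\ell_{i_0}(x^{i_1}),\qquad D=f_j(x^k)-\psi_k(x^k).$$

We have $E\ge\varepsilon_{i_1}>0$. The cuts $\ell_{i_0}$ and $\ell_{i_1}$ agree at $x^k$, so $E=\langle d,x^{i_1}-x^k\rangle$. By (2.6), $E^2\le\|d\|^2E/\mu$, that is, $\mu E\le\|d\|^2$. Since (2.3) gives $\|d\|^2\le2LE$, necessarily $\kappa\ge1/2$.

As linearizations of $f_j$, all the cuts under consideration have error $D$ at $x^k$. Applying (2.3) to the first two gives $\|d\|^2\le8LD$. Applying (2.2) and (2.6) to the last gives $D\le\kappa\delta_N$. Hence $\delta_N>0$ and, by (2.5),

$$\delta_1\le\varepsilon_{i_1}\le E\le8\kappa D\le8\kappa^2\delta_N.\tag{3.9}$$

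On the other hand, for $2\le a\le N$, (2.5), (2.2) and (2.6) give

$$\delta_a\le\varepsilon_{i_a}\le f_j(x^{i_a})-\ell_{i_{a-1}}(x^{i_a})\le\frac L2\|x^{i_a}-x^{i_{a-1}}\|^2\le\kappa(\delta_{a-1}-\delta_a).\tag{3.10}$$

Therefore $(1+1/\kappa)^{N-1}\le\delta_1/\delta_N\le8\kappa^2$. The bound on $N+1$ follows from $\ln(1+1/\kappa)\ge1/(1+\kappa)$. ■

### 3.3 Consequences for structure identification

Recall that $\mathcal V(p)$ is the subspace parallel to the affine hull of $\partial f(p)$.

**Corollary 3.5. (Hypothesis $(\mathcal H)$ and the $\mathcal V$-dimension)**

*(i) Let $f$ be convex, with $f(y)\in\{f_0(y),\dots,f_m(y)\}$ for all $y$, where the $f_j$ are convex and of class $C^2$. Suppose, as in [3], that the cuts returned by the black box minorize $f$. Under either rule, $|I_k|$ is bounded along the run. Thus $(\mathcal H)$ holds for every choice of QP multipliers.*

*(ii) Let $f$ satisfy (2.1)–(2.2), and let the gradients at $p$ of the pieces active at $p$ be affinely independent. In an infinite run under (S), $|I_k|\le\dim\mathcal V(p)+1+16\kappa$ for all large $k$.*

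*Proof.* (i) Lemma 2.1 remains valid. By (2.7) at $y=x$ and $\theta_k\ge\theta_1=f(x)-\|\gamma^0\|^2/(2\mu)$, all iterates lie within distance $\varrho=\|\gamma^0\|/\mu$ of $x$. Let $L>0$ bound the Hessians of the pieces on the closed ball of radius $3\varrho$ about $x$, and let $A$ be $L$ times the identity. Then (2.2) and (2.3) hold for every pair of iterates, since the auxiliary point in the proof of (2.3) lies in that ball.

The proof of Theorem 3.4 does not use $f_j\le f$, so it applies unchanged. Under (S), apply the proof of Theorem 3.2 with $r=1$ to the repeated indices of one piece at a time. Then (3.2) is needed only when $j_h=j_l$, in which case its last inequality is an equality. Each piece therefore has at most $1+16\kappa$ active cuts.

(ii) The models satisfy $\max\{\bar\ell_k,\ell_k\}\le\psi_{k+1}\le f$, which implies $x^k\to p$ and $\psi_k(x^k)\to f(p)$ [2, Sec. 4]. For $i\in I_k$ we have $\psi_k(x^k)\le f_{j_i}(x^k)$. Hence, for large $k$, only pieces active at $p$ are represented in $I_k$. There are $\dim\mathcal V(p)+1$ such pieces, and Theorem 3.2 applies. ■

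## 4 Worst-case examples on max-type functions

We now show that the orders in Theorems 3.2 and 3.4 cannot be improved. In both examples the pieces are of class $C^\infty$, and their gradients are affinely independent at every point. The strong transversality condition of [3] therefore does not improve the worst case.

In the proofs we take $\mu=1$ and center $0$, and we allow an arbitrary first point $x^0$. This loses no generality. Adding $\langle x^0,\cdot\rangle$ to every piece produces the same iterates and multipliers with center $x=x^0$. Multiplying the pieces by $\mu$ then restores the prox-parameter.

### 4.1 Generating functions with prescribed cuts

We use a strict version of the smooth convex interpolation conditions of [11].

**Lemma 4.1. (Locally affine interpolation)** *Let finitely many points $z_i$ and affine functions $\alpha_i$ satisfy*

$$\alpha_i(z_i)-\alpha_h(z_i)>\frac{\|\alpha_i'-\alpha_h'\|^2}{2L}\qquad(h\ne i).\tag{4.1}$$

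*Then there is a convex $C^\infty$ function with $L$-Lipschitz gradient that coincides with $\alpha_i$ near $z_i$ for every $i$.*

*Proof.* Let $P=\max_h\{\alpha_h+\|\alpha_h'\|^2/(2L)\}$. Its Moreau envelope $\min_w\{P(w)+\frac L2\|w-z\|^2\}$ is convex in $z$ and has an $L$-Lipschitz gradient. At $w=z-\alpha_i'/L$, the $i$-th term of $P$ exceeds the $h$-th by

$$\alpha_i(z)-\alpha_h(z)-\|\alpha_i'-\alpha_h'\|^2/(2L),$$

which is positive for $z$ near $z_i$. This $w$ is then the minimizer, and the envelope equals $\alpha_i(z)$. Convolution with an even smooth probability density of small support preserves all these properties. ■

The building block is a chain, in the spirit of the classical lower-bound examples [10]. Fix $N\ge1$, let $e_1,\dots,e_N$ be the canonical basis of $\Re^N$, and put $e_0=0$. Define

$$y_a=\sum_{b=a}^Ne_b\quad(1\le a\le N+1),\qquad y_0=g_0=-y_1,$$

$$g_b=g_0+N(2e_b-e_{b-1})\quad(1\le b\le N).$$

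The vectors $g_0,\dots,g_N$ are affinely independent. For $a\ge1$,

$$\langle g_b-g_0,y_a\rangle=\begin{cases}0,&b<a,\\2N,&b=a,\\N,&b>a.\end{cases}\tag{4.2}$$

Also, $|\langle y_0,y_a\rangle|\le N$ for all $a$. Direct computation now gives, for distinct $a,b\in\{0,\dots,N\}$,

$$\begin{gathered}\langle g_a-g_b,y_a\rangle\ge N,\qquad\|g_a-g_b\|^2\le14N^2,\\\langle g_a,y_a\rangle\ge N,\qquad\langle g_a,y_0\rangle\le N,\qquad\|g_a\|^2\le5N^2-N.\end{gathered}\tag{4.3}$$

For $0\le l\le N$, put $t_b=(1-2^{b-l-1})/N$ for $1\le b\le l$, and $t_0=1-\sum_{b=1}^lt_b$. With $t_{l+1}=0$, we have $N(2t_b-t_{b+1})=1$ for $1\le b\le l$. Consequently,

$$\sum_{b=0}^lt_bg_b=-y_{l+1},\qquad t_b\ge\frac1{2N}\quad(0\le b\le l).\tag{4.4}$$

### 4.2 Attaining the additive bound

**Theorem 4.2. (Lower bound under selection)** *Let $m\ge0$ and $N\ge1$ be integers, and let $\mu>0$. There are a center $x\in\Re^{N+m}$ and $m+1$ convex $C^\infty$ pieces with $8N\mu$-Lipschitz gradients such that every run, under either rule, reaches an iteration with*

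$$|\tilde I_k|=m+1+N.$$

*Proof.* By (4.3) and Lemma 4.1 with $L=8N$, there is a function $\phi$ equal to $\langle g_a,\cdot\rangle$ near $y_a$ for $0\le a\le N$. Let $M=4N(m+1)$. On $\Re^N\times\Re^m$ define

$$f_0(z,v)=\phi(z)-\langle\mathbf1,v\rangle,\qquad f_j(z,v)=\langle g_0,z\rangle-\langle\mathbf1,v\rangle+Mv_j\quad(1\le j\le m).$$

Start at $(y_0,-\mathbf1)$. The first cut is $\ell_0(z,v)=\langle g_0,z\rangle-\langle\mathbf1,v\rangle$.

Suppose the bundle consists of $\ell_0$ and the affine pieces $f_j$, $j\in S$, for some $S\subset\{1,\dots,m\}$. The QP solution is $z=y_1$, with $v_j=0$ for $j\in S$ and $v_j=1$ otherwise. The multipliers are $1/M$ for each $f_j$ and $1-|S|/M$ for $\ell_0$. At this point $f_0-\ell_0=2N$, whereas $f_j-\ell_0=M>2N$ for $j\notin S$. The procedure therefore collects all $m$ affine pieces and arrives at $(y_1,0)$.

At $(y_l,0)$, where $1\le l\le N$, the only active piece is $f_0$, and it returns the cut $\langle g_l,z\rangle-\langle\mathbf1,v\rangle$. By (4.2), all cuts generated so far agree at $(y_{l+1},0)$. By (4.4), this point solves the next QP. The multipliers are $t_1,\dots,t_l$ for the new cuts of $f_0$, $1/M$ for each affine piece, and $t_0-m/M>0$ for $\ell_0$.

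At every stage the gradients of the cuts are affinely independent, so these positive multipliers are the only ones. No cut is ever discarded, and the assertion holds at $k=m+N+1$. ■

For $\kappa\ge8$, taking $N=\lfloor\kappa/8\rfloor$ gives the lower bound announced in the introduction.

The example is curved only in the $N$ variables $z$. Aligning them with the leading eigenvectors of $A$ shows that it is admissible in (2.2) whenever $n\ge N+m$ and $\lambda_N\ge8N\mu$. For $\lambda_i=Li^{-\alpha}$ and $\kappa\ge8$ this allows $N=\lfloor(\kappa/8)^{1/(1+\alpha)}\rfloor$, so the exponent in (3.8) is also exact.

### 4.3 Attaining the multiplicative bound

In the next example, one piece leads the iterates through about $\log N$ copies of the chain, at decreasing scales. Each of the other $m$ pieces is sampled near every intermediate point of this path, but is so steep that it hardly moves the iterate. The last step makes all the stored cuts of these $m$ pieces active at once.

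**Theorem 4.3. (Lower bound under full memory)** *Let $m,N\ge1$ be integers, let $\mu>0$, and put $R=1+\lfloor\log_{16}N\rfloor$. In a space of sufficiently high dimension, there are a center and $m+1$ convex $C^\infty$ pieces with $40N\mu$-Lipschitz gradients such that every run under (F) reaches an iteration with*

$$|\tilde I_k|=1+mR(N+1).$$

*Proof.* Put $K=R(N+1)$.

*Step 1 (the path).* Let $Z=(\Re^N)^{R+1}\times\Re^{mK}$, with elements $z=(z^{(0)},\dots,z^{(R)};\zeta)$. The coordinates $\zeta_{j,i}$, for $1\le j\le m$ and $1\le i\le K$, serve only to make the final multipliers unique. Put

$$\sigma_r=4^{-r},\qquad w_r=\sigma_r^2,\qquad W_r=\sum_{s=r+1}^Rw_s\le w_r/15.$$

With zeros in the blocks preceding block $r$, define

$$\begin{aligned}z_{r,a}&=(0,\dots,0,\ \sigma_ry_a,\ \sigma_{r+1}y_0,\dots,\sigma_Ry_0;\ 0),\\G_{r,a}&=(0,\dots,0,\ \sigma_rg_a,\ -\sigma_{r+1}y_0,\dots,-\sigma_Ry_0;\ 0),\\\alpha_{r,a}(z)&=\langle G_{r,a},z\rangle-Nw_r/2.\end{aligned}$$

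Then $z_{r,N+1}=z_{r+1,0}$ for $r<R$, and

$$\alpha_{s,b}(z_{r,a})=\begin{cases}w_r\langle g_b,y_a\rangle-NW_r-Nw_r/2,&s=r,\\w_s\langle g_b,y_0\rangle-NW_s-Nw_s/2,&s>r,\\-w_r\langle y_0,y_a\rangle-NW_r-Nw_s/2,&s<r.\end{cases}\tag{4.5}$$

Order the pairs $(r,a)$ with $0\le r<R$ and $0\le a\le N$ lexicographically, and append $(R,0)$. Number them $0,\dots,K$, and write $z_i,\alpha_i$ accordingly. We call $r$ the *phase* of the index. Finally, put $z_{K+1}=\bar z=z_{R,1}=-G_{R,0}$.

We claim that

$$z_l=\arg\min_z\Big\{\max_{i<l}\alpha_i(z)+\tfrac12\|z\|^2\Big\}\qquad(1\le l\le K+1).\tag{4.6}$$

Let $l-1$ correspond to $(r,a)$, so that $z_l=z_{r,a+1}$. By (4.2) and (4.5), the functions $\alpha_{r,b}$ with $b\le a$ have a common value at $z_l$, which is at least $-\frac32Nw_r-NW_r$. Those of earlier phases have value at most $-7Nw_r-NW_r$, and so are inactive. By (4.4), $-z_l$ is a convex combination of the $G_{r,b}$, $b\le a$. This proves (4.6). It also shows that, among the $\alpha_i$, only $\alpha_K$ attains the maximum at $\bar z$.

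*Step 2 (interpolation estimates).* Let $i\ne h$ have phases $r$ and $s$ respectively, and let $t=\min\{r,s\}$. Then

$$\alpha_i(z_i)-\alpha_h(z_i)>\tfrac25Nw_t.\tag{4.7}$$

Indeed, by (4.3) and (4.5), the difference is at least

- $Nw_r$ if $s=r$;
- $\frac N2(w_r-w_s)-NW_r\ge(\frac{15}{32}-\frac1{15})Nw_r$ if $s>r$;
- $\frac N2(w_s-w_r)\ge\frac{15}{32}Nw_s$ if $s<r$.

By (4.3) we also have $\|G_{r,a}\|^2\le5N^2w_r$. Hence $\|\alpha_i'-\alpha_h'\|$ is at most $\sqrt{14}\,N\sigma_t$ if $r=s$, and at most $\frac54\sqrt5\,N\sigma_t\le3N\sigma_t$ otherwise.

Consider the affine function

$$\xi(z)=\frac12+\frac{\langle y_1,z^{(R)}\rangle}{2N\sigma_R}.$$

It vanishes at $z_0,\dots,z_K$ and equals $1$ at $\bar z$. Since $16^R\le16N$, we have $\|\xi'\|\le2$. The functions $\tilde\alpha_i=\alpha_i-\alpha_i(\bar z)\xi$ thus agree with $\alpha_i$ at $z_0,\dots,z_K$, and they all vanish at $\bar z$.

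By (4.5), $\alpha_i(\bar z)$ equals $Nw_R-Nw_r/2$ in phase $r<R$, and $-\frac32Nw_R$ in phase $R$. So $|\alpha_i(\bar z)-\alpha_h(\bar z)|$ is zero within a phase, and at most $Nw_t/2\le N\sigma_t/2$ otherwise. In all cases,

$$\|\alpha_i'-\alpha_h'\|\le4N\sigma_t,\qquad\|\tilde\alpha_i'-\tilde\alpha_h'\|\le4N\sigma_t.\tag{4.8}$$

By (4.7) and (4.8), both families $\{\alpha_i\}$ and $\{2\tilde\alpha_i\}$ satisfy (4.1) with $L=40N$.

*Step 3 (the pieces).* For $1\le j\le m$ and $1\le i\le K$, let

$$\beta_{j,i}(z)=2\tilde\alpha_i(z)+\tau\zeta_{j,i}+\langle c_j,z-\bar z\rangle+C.$$

The parameters are chosen in the following order.

- Take $\tau>0$ so small that each family $\{\beta_{j,i}\}_i$ still satisfies (4.1). This condition does not involve $c_j$ or $C$.
- Take $c_j$ so that $\frac1K\sum_i\beta_{j,i}'=-\bar z$.
- Take $C$ so large that every $\beta_{j,i}$ exceeds every $\alpha_h$ at each of $z_0,\dots,z_{K+1}$.

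Note that $\beta_{j,i}(\bar z)=C$. Lemma 4.1 provides $\phi$ equal to $\alpha_i$ near $z_i$ for $0\le i\le K$, and $\phi_j$ equal to $\beta_{j,i}$ near $z_i$ for $1\le i\le K$. On $Z\times\Re^m$ define

$$f_0(z,v)=\phi(z),\qquad f_j(z,v)=\phi_j(z)+Mv_j\quad(1\le j\le m).$$

Their gradients are $40N$-Lipschitz for every $M$. Start at $(z_0,-\mathbf1)$. For large $M$, the first cut is $\alpha_0$.

*Step 4 (the run).* For $1\le l\le K$, say that a bundle is *at stage $l$* if it consists of $\alpha_0,\dots,\alpha_{l-1}$ and the cuts $\beta_{j,i}+Mv_j$, $i\in H_j$, where each $H_j$ is either $\{1,\dots,l-1\}$ or $\{1,\dots,l\}$. The first bundle is at stage 1.

For a bundle at stage $l$, put $\hat\alpha=\max_{i<l}\alpha_i$ and $\hat\beta_j=\max_{i\in H_j}\beta_{j,i}$, with $\hat\beta_j=-\infty$ if $H_j$ is empty. Let $\omega$ be the epigraph variable of the QP. Minimizing over $v$ gives $v_j=-[\hat\beta_j(z)-\omega]_+/M$ and leaves the problem

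$$\min_{\omega\ge\hat\alpha(z)}\ \omega+\tfrac12\|z\|^2+\frac1{2M^2}\sum_j[\hat\beta_j(z)-\omega]_+^2.$$

Compare its solution with the feasible point $(z_l,\hat\alpha(z_l))$. By (4.6) and strong convexity, $z\to z_l$ and $\omega\to\hat\alpha(z_l)$ as $M\to\infty$. By the choice of $C$, for large $M$ we have $Mv_j=\omega-\hat\beta_j(z)$ whenever $H_j\ne\emptyset$.

Put $\eta=\alpha_l(z_l)-\hat\alpha(z_l)>0$. At the QP solution, $f_0-\omega\to\eta$. For $j\ge1$, the limit of $f_j-\omega$ is

- $0$ if $l\in H_j$;
- $2\min_{i\in H_j}\{\alpha_l(z_l)-\alpha_i(z_l)\}\ge2\eta$ if $l\notin H_j$ and $H_j\ne\emptyset$;
- $\beta_{j,l}(z_l)-\hat\alpha(z_l)>\eta$ if $H_j=\emptyset$.

For large $M$, therefore, the procedure does not stop. If some $H_j$ lacks $l$, the black box selects such a $j$, and otherwise it selects $f_0$. Since $\phi$ and the $\phi_j$ are affine near $z_l$, the cut returned is exactly $\beta_{j,l}+Mv_j$ or $\alpha_l$, respectively.

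There are finitely many choices of $l$ and of the sets $H_j$, so a single large $M$ works for all of them. By induction, the run passes through all stages and generates every cut $\alpha_i$ and $\beta_{j,i}+Mv_j$.

*Step 5 (the last subproblem).* Put $\pi=(C-\alpha_K(\bar z))/M^2>0$, and take $M$ large enough that $m\pi<1$. At the point $(\bar z,-M\pi\mathbf1)$, the active cuts are $\alpha_K$ and the $mK$ cuts $\beta_{j,i}+Mv_j$. Give weight $1-m\pi$ to the first and $\pi/K$ to each of the others. The weighted gradient is $(-\bar z,M\pi\mathbf1)$, so this point solves the QP and the weights are multipliers.

It remains to check that they are unique. Consider an affine dependence among the active gradients. The coordinate $v_j$ shows that the coefficients belonging to piece $j$ sum to zero. Hence the coefficient of $\alpha_K$ vanishes, and the vectors $c_j$ cancel. The coordinates $\zeta_{j,i}$ then show that all remaining coefficients vanish. Thus $|\tilde I_k|=1+mK$. ■

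For $\kappa\ge40$, the choice $N=\lfloor\kappa/40\rfloor$ gives

$$|\tilde I_k|\ \ge\ m\,\frac\kappa{40}\,\max\Big\{1,\ \log_{16}\frac\kappa{40}\Big\}.$$

For $m\ge1$ this matches Theorem 3.4 up to an absolute constant. On the same function, rule (S) never has more than $m+1+16\kappa$ active cuts.

We close with the limits of these results. We have not optimized the constants. For a single smooth function under (F), the worst case is located only between the orders $\kappa$ and $\kappa\ln\kappa$. Our examples are not piecewise quadratic with $m+1$ quadratic pieces, and the exact order for that subclass is left open. Finally, if the first bundle consists of $b$ inherited affine minorants of $f$, the proofs of Theorems 3.2–3.4 apply to the cuts generated afterwards, so their bounds on $|I_k|$ increase by at most $b$. This covers each sequence of null steps with fixed $\mu$ under (S) or (F). It does not give a uniform bound when the bundle is carried across arbitrarily many changes of the center.
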